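\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The billiard limit of primal-dual evolutionary dynamics}\\
\textbf{with a large dual population}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual evolutionary dynamics enforce convex constraints in a population
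game through a second, dual population, whose mass must exceed a threshold. The
effect of surplus mass on the trajectories does not seem to have been studied.
In this paper we determine the limit of the dynamics as the dual mass $m$ tends
to infinity, for contractive games and increasing impartial pairwise comparison
protocols. For almost every feasible initial state, the limit is a billiard. The
population satisfies the constraints at all times, touches their boundary only
at isolated instants, and rebounds there through a jump of one multiplier that
conserves the Lyapunov function. The impacts determine the exact asymptotics of
the largest constraint violation over the infinite horizon, which is of order
$m^{-1/2}$ for the Smith protocol. Furthermore, the settling time is bounded in
$m$ from every feasible state, whereas it is of order $\log m$ from every
infeasible one if the protocols grow polynomially. We illustrate the theory with
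two examples, one of which shows that the limit can fail to exist at exceptional
initial states.
\end{abstract}

\section{Introduction}
Population games describe how a large group of anonymous players distributes
itself over finitely many strategies \cite{sandholm}. In control applications
this distribution is often constrained, for example by the capacities of a
network. The authors in \cite{source} handle convex constraints with a second
population. Its strategies are the constraints together with a null strategy,
and its state supplies the Lagrange multipliers. They prove asymptotic stability
and, for concave potential games, give a threshold on the dual mass above which
the equilibria are feasible. The later payoff mechanisms of
\cite{equality,gne} also meet the constraints asymptotically, while the authors
in \cite{barreiro,capacity} maintain decoupled constraints at all times by
changing the revision protocols of the players.

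The threshold of \cite{source} involves the optimal value of the problem, so it
will usually be overestimated. In the congestion example of that paper, the dual
population is $122$ times heavier than the primal one. At equilibrium, the
surplus simply rests on the null strategy. \emph{What does it do to the
trajectories, and what do the dynamics become when the dual mass is infinite?}
One might expect the multipliers to relax quickly to values determined by the
primal state. This is the mechanism of the recursive safe monotone flow
\cite{allibhoy}, whose fast multipliers track the solution of a quadratic
program. A dual population behaves differently, because its mass accelerates the
rise of a multiplier but not its decay. We know of no earlier study of this
limit.

Our main contribution is to show that the limit is an elastic billiard in the
feasible region (Theorem \ref{thm:main}). We derive its reflection law, prove
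that for almost every initial state it is defined for all time and is the limit
of the whole family of trajectories, and compute from its impacts the leading
term of the worst transient violation. Thus the dynamic satisfaction of coupled
convex constraints, which \cite{source} leaves for future work, is attained in
the limit by the unmodified dynamics. We also determine the price of surplus
mass in settling time (Theorem \ref{thm:settling}).

Impacts have appeared in optimization before. For instance, the authors in
\cite{muehlebach} impose Newton's impact law on momentum methods, and the
analogy between multiplier dynamics and oscillators goes back to \cite{platt}.
The closest mathematical precedents are the approximations of mechanical bounces
by steep potentials \cite{schatzman,buttazzo,romkedar}, from which we borrow the
strategy of combining compactness with energy conservation. Our exclusion of
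singular trajectories follows the volume arguments of \cite{alexander,aizenman}.
In contrast with the mechanical setting, the players here have no inertia, the
vector field is only Lipschitz, and the reflection is in general not specular.
The Lyapunov function that we use is the one of \cite{source}, which builds on
\cite{smith,hofbauer} and on the passivity viewpoint of \cite{fox,park}.
Sublevel sets of such functions were used for transient bounds in
\cite{martins}.

Section \ref{sec:model} recalls the dynamics and isolates the role of the dual
mass. Section \ref{sec:analysis} contains the results and their proofs. Section
\ref{sec:examples} works out two examples, and Section \ref{sec:conclusion}
closes with some open questions.

\section{Primal-dual evolutionary dynamics and the dual mass}
\label{sec:model}
The primal population has strategies $\cS=\{1,\dots,n\}$, with $n\geq2$. Its
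state $x$ lies in the unit simplex $\Delta\subset\R^n$, whose relative interior
is $\Delta^\circ$, and its fitness vector is $f(x)\in\R^n$. The constraints are
indexed by $\cC=\{1,\dots,q\}$, and the feasible region is
\[
\cX=\{x\in\Delta: g_k(x)\leq0,\ \forall k\in\cC\}.
\]
The dual population has strategies $\cC_e=\cC\cup\{0\}$, payoffs $g_k(x)$ with
$g_0=0$, and state $\mu\in\R^{q+1}_{\geq0}$ of total mass $m$. A general primal
mass is reduced to one by rescaling, and $m$ is then the ratio of the two
masses. We write
\[
\lambda=(\mu_1,\dots,\mu_q),\qquad \Lambda=\sum_{k\in\cC}\lambda_k,\qquad
\mu_0=m-\Lambda,\qquad z=(x,\lambda)\in\cZ=\Delta\times\R^q_{\geq0}.
\]
The primal players receive the payoffs
$p(z)=f(x)-\sum_{k\in\cC}\lambda_k\nabla g_k(x)$. The two populations revise
their strategies with protocols $\rho_j$, $j\in\cS$, and $\phi_l$, $l\in\cC_e$.
In the variable $z$, the dynamics of \cite{source} read
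\begin{equation}
\label{eq:system}
\dot x=F(z),\qquad
\dot\lambda_k=N_k(z)+\mu_0\,\phi_k(g_k(x)),\quad\forall k\in\cC,
\end{equation}
where
\begin{align*}
F_i(z)&=\sum_{j\in\cS}\big(x_j\rho_i(p_i-p_j)-x_i\rho_j(p_j-p_i)\big),\\
N_k(z)&=\sum_{l\in\cC}\lambda_l\phi_k(g_k-g_l)
-\lambda_k\sum_{l\in\cC_e}\phi_l(g_l-g_k).
\end{align*}
The first two assumptions below are in force throughout. The third is needed
only for statements about almost every initial state. We denote the
$s$-dimensional Hausdorff measure by $\cH^s$.

\begin{assum}
\label{as:game}
On a neighborhood of $\Delta$, the map $f$ is $C^1$ and each $g_k$ is convex and
$C^2$. The game is contractive, i.e., $(x-y)^\top(f(x)-f(y))\leq0$ for all
$x,y\in\Delta$. There are $\tilde x\in\Delta$ and $\sigma>0$ with
$g_k(\tilde x)\leq-\sigma$ for all $k\in\cC$.
\end{assum}

\begin{assum}
\label{as:protocols}
Each $\rho_j$ and each $\phi_l$ is locally Lipschitz, vanishes on $(-\infty,0]$,
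and is strictly increasing on $[0,\infty)$.
\end{assum}

\begin{assum}
\label{as:walls}
For distinct $k,l\in\cC$, it holds that
$\cH^{n-2}(\{x\in\cX: g_k(x)=g_l(x)=0\})=0$.
\end{assum}

\begin{rem}
Assumption \ref{as:game} covers concave potential games, including linear ones.
Assumption \ref{as:protocols} adds monotonicity to the conditions of
\cite{source}, and holds for the Smith protocol $[s]_+=\max(s,0)$. Assumption
\ref{as:walls} says that two constraints do not share a piece of wall. It holds
if $q=1$, and for affine constraints that define distinct hyperplanes in the
affine hull of $\Delta$. Both examples of \cite{source} satisfy all three
assumptions.
\end{rem}

Given $z^0=(x^0,\lambda^0)\in\cZ$ and $m\geq\Lambda^0=\sum_k\lambda_k^0$, we let
$z^m=(x^m,\lambda^m)$ be the solution of (\ref{eq:system}) that starts at $z^0$.
Thus, as $m$ grows, the added mass is initially placed on the null strategy. The
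solution exists for all $t\geq0$, stays in $\cZ$, and has $\mu_0\geq0$
\cite[Proposition 3.1]{source}. The target set, which does not depend on $m$,
consists of the Karush--Kuhn--Tucker pairs of the constrained game:
\[
\cE=\Big\{z\in\cZ:\ x\in\cX,\quad \lambda_kg_k(x)=0\ \ \forall k\in\cC,\quad
x_i>0\Rightarrow p_i=\max_{j}p_j\ \ \forall i\in\cS\Big\}.
\]
Finally, let $R_j(s)=\int_0^s\rho_j$ and $\Phi_l(s)=\int_0^s\phi_l$, and define
\begin{gather*}
\Gamma_i(z)=\sum_{j\in\cS}R_j(p_j-p_i),\qquad
G_k(x)=\sum_{l\in\cC_e}\Phi_l(g_l-g_k),\qquad
v_k(z)=\nabla g_k(x)^\top F(z),\\
H(z)=\sum_{i\in\cS}x_i\Gamma_i+\sum_{k\in\cC}\lambda_kG_k,\qquad
V=H+\mu_0G_0 .
\end{gather*}
We write $V^m(t)$ for the value of $V$ along $z^m$.

\begin{rem}
The function $V$ is the Lyapunov function of \cite{source}, split in two parts.
The part $H$ does not involve $m$ and will act as a kinetic energy. The part
$\mu_0G_0=\mu_0\sum_{k\in\cC}\Phi_k(g_k)$ vanishes on $\cX$ and will act as a
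steep potential. Likewise, $m$ enters (\ref{eq:system}) only through the last
term, which is nonnegative and vanishes on $\cX$.
\end{rem}

\section{Analysis of the large-mass limit}
\label{sec:analysis}
We first obtain stability estimates that are uniform in $m$. Then we construct
the billiard and identify it with the limit of (\ref{eq:system}) for as long as
it is defined. Finally, we show that it is almost always defined forever, and we
state the main theorem. The letter $C$ denotes constants that do not depend on
$m$.

\subsection{Uniform stability analysis}
The first lemma is the computation behind \cite[Theorem 3.3]{source}, in the
form that we need.

\begin{lem}
\label{lem:balance}
It holds that $\partial H/\partial\lambda_k=G_k-v_k$ for all $k\in\cC$.
Moreover, along (\ref{eq:system}),
\begin{equation}
\label{eq:balance}
\begin{split}
-\dot V=-F^\top(\mathrm D_xp)F
&+\sum_{i,j\in\cS}x_i\rho_j(p_j-p_i)(\Gamma_i-\Gamma_j)\\
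&+\sum_{k,l\in\cC_e}\mu_k\phi_l(g_l-g_k)(G_k-G_l),
\end{split}
\end{equation}
and every term on the right is nonnegative.
\end{lem}
\begin{proof}
Regard $\sum_ix_i\Gamma_i$ as a function of independent variables $x$ and $p$.
Its gradients are $\Gamma$ and $F$, which gives the first claim. Similarly, the
gradients of $\sum_{k\in\cC_e}\mu_kG_k$ with respect to $\mu$ and $g$ are $G$
and $\dot\mu$. Since $\dot p=(\mathrm D_xp)F-\sum_k\dot\lambda_k\nabla g_k$ and
$\dot g_k=v_k$, the terms $\pm\sum_k\dot\lambda_kv_k$ cancel, and
$\dot V=F^\top(\mathrm D_xp)F+\Gamma^\top F+G^\top\dot\mu$. Expanding the last
two products gives (\ref{eq:balance}). Its first term is nonnegative by
Assumption \ref{as:game}, because $F$ is tangent to $\Delta$. The others are
nonnegative because $p_j>p_i$ implies $\Gamma_j\leq\Gamma_i$, and $g_l>g_k$
implies $G_l\leq G_k$.
\end{proof}

Let $\psi(s)$ be the minimum of all the $\rho_j(s)$ and $\phi_l(s)$, and let
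$K=\max_{k\in\cC,\,x\in\Delta}\phi_0(-g_k(x))>0$. Since
$\sum_kN_k=-\sum_k\lambda_k\phi_0(-g_k)$, we have
\begin{equation}
\label{eq:inflow}
0\leq\mu_0\sum_{k\in\cC}\phi_k(g_k)\leq\dot\Lambda+K\Lambda .
\end{equation}
Furthermore, convexity gives
\begin{equation}
\label{eq:slater}
\nabla g_k(x)^\top(\tilde x-x)\leq-\sigma-g_k(x),
\qquad\forall x\in\Delta,\ \forall k\in\cC .
\end{equation}
This yields a version of the usual Slater bound that holds away from
equilibrium.

\begin{lem}
\label{lem:coercive}
There is $A>0$ such that $\Lambda\leq A(1+H(z))$ for all $z\in\cZ$.
\end{lem}
\begin{proof}
Let $a_i=\max_jp_j-p_i$. By (\ref{eq:slater}),
\[
\sum_ix_ia_i\geq p^\top(\tilde x-x)\geq-C+\sum_{k\in\cC}\lambda_k(\sigma+g_k).
\]
If $P$ is one of the primitives $R_j,\Phi_l$, then
$s\leq\sigma/2+P(s)/\psi(\sigma/2)$ for all $s\in\R$, as the protocols are
increasing. Hence $a_i\leq\sigma/2+\Gamma_i/\psi(\sigma/2)$ and
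$-g_k\leq\sigma/2+G_k/\psi(\sigma/2)$. Therefore
$\sigma\Lambda\leq C+(1+\Lambda)\sigma/2+H/\psi(\sigma/2)$.
\end{proof}

For large $m$, a tiny violation can store a fixed amount of energy in $\mu_0G_0$
while dissipating almost none. Thus (\ref{eq:balance}) alone does not give a
uniform decay. However, such a violation makes $\Lambda$ grow quickly, and we
exploit this by subtracting a multiple of $\Lambda$ from $V$.

\begin{prop}
\label{prop:decay}
For every $\delta>0$ there is $c>0$ such that, for all $z^0\in\cZ$ and all
$m\geq\Lambda^0$,
\[
V^m(t)\leq2e^{-ct}V^m(0)+\delta,\qquad\forall t\geq0 .
\]
\end{prop}
\begin{proof}
Let $a_i=\max_jp_j-p_i$ and $b_k=\max_{l\in\cC_e}g_l-g_k$. In
(\ref{eq:balance}), keep only one $j$ that maximizes $p_j$ and one $l$ that
maximizes $g_l$. For these, $\Gamma_j=0$ and $G_l=0$, so
\[
-\dot V\geq\sum_{i\in\cS}\psi(a_i)\,x_i\Gamma_i
+\sum_{k\in\cC_e}\psi(b_k)\,\mu_kG_k .
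\]
Fix $\eta>0$, and put $\gamma=\psi(\eta)$ and
$\Psi=\sum_jR_j(\eta)+\sum_l\Phi_l(\eta)$. We sort the summands $x_i\Gamma_i$
and $\mu_kG_k$ of $V$. Those with $a_i>\eta$ or $b_k>\eta$ total at most
$-\dot V/\gamma$. The remaining ones, apart from $\mu_0G_0$, total at most
$(1+\Lambda)\Psi$. If $b_0\leq\eta$, then $\Phi_k(g_k)\leq\eta\phi_k(g_k)$ for
all $k\in\cC$, so $\mu_0G_0\leq\eta(\dot\Lambda+K\Lambda)$ by
(\ref{eq:inflow}). This last bound is always nonnegative. Using Lemma
\ref{lem:coercive} and $H\leq V$, we obtain in every case
\[
V\leq-\dot V/\gamma+\eta\dot\Lambda+\omega(1+V),
\qquad\text{where }\omega=(1+A)\Psi+\eta KA .
\]
Let $\theta=\min(1/2,\delta/6)$, and choose $\eta$ so small that
$\omega\leq\theta$ and $\eta\gamma A\leq\theta$. Then $U=V-\eta\gamma\Lambda$
satisfies $V/2-\theta\leq U\leq V$ and
\[
\dot U\leq\gamma(-V/2+\theta)\leq\gamma(-U/2+\theta).
\]
Thus $U(t)\leq e^{-\gamma t/2}V(0)+2\theta$, and
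$V(t)\leq2e^{-\gamma t/2}V(0)+6\theta$.
\end{proof}

For $\eps>0$, define the settling time
\[
T_m(\eps)=\inf\{T\geq0:\ \dist(z^m(t),\cE)\leq\eps,\ \forall t\geq T\}.
\]

\begin{thm}
\label{thm:settling}
The set $\cE$ is nonempty and compact. Fix $z^0\in\cZ$ and $\eps>0$, and let
$m\to\infty$.
\begin{enumerate}
\item[(i)] If $x^0\in\cX$, then $T_m(\eps)=O(1)$. Moreover, with
$B=A(1+H(z^0))$, for all $m>B$ and all $t\geq0$,
\begin{equation}
\label{eq:apriori}
\Lambda^m(t)\leq B,\qquad
\sum_{k\in\cC}\Phi_k\big(g_k(x^m(t))\big)\leq\frac{H(z^0)}{m-B}.
\end{equation}
\item[(ii)] If $x^0\notin\cX$, then $T_m(\eps)=O(\log m)$. If in addition the
$\rho_j$ grow at most polynomially, then $T_m(\eps)=\Theta(\log m)$.
\end{enumerate}
\end{thm}
\begin{proof}
The continuous function $H+G_0$ vanishes exactly on $\cE$, and its sublevel sets
are compact by Lemma \ref{lem:coercive}. If $m\geq2A+1$ and $V\leq1$, then
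$\mu_0\geq1$, so $H+G_0\leq V$. Since $V^m(t)\to0$ by Proposition
\ref{prop:decay}, the set $\cE$ is nonempty and compact. Choose
$\delta\in(0,1/2]$ such that $H+G_0\leq2\delta$ implies $\dist(z,\cE)\leq\eps$.
For large $m$, Proposition \ref{prop:decay} gives
\[
T_m(\eps)\leq c^{-1}\log\big(1+2V^m(0)/\delta\big).
\]
Here $V^m(0)=H(z^0)$ if $x^0\in\cX$, and $V^m(0)=O(m)$ otherwise. This proves
both upper bounds. In the first case, (\ref{eq:apriori}) follows from
$V^m(t)\leq H(z^0)$ and Lemma \ref{lem:coercive}.

For the lower bound, let $g_k(x^0)=2\zeta>0$, and let
$\rho_j(s)\leq C(1+s)^\beta$ for all $j$ and $s\geq0$, with $\beta\geq0$. Put
$M=1+\max_{[0,1]}\Lambda^m$. Then $\|\dot x^m\|\leq CM^\beta$ on $[0,1]$. Hence
$g_k(x^m)\geq\zeta$ on $[0,c_1M^{-\beta}]$, for some $c_1\in(0,1]$ independent
of $m$. Integrating (\ref{eq:inflow}) over this interval gives
\[
M\geq c_1M^{-\beta}\big((m-M)\phi_k(\zeta)-KM\big),
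\]
so $M^{\beta+1}\geq m/C$. Since $\dot\Lambda\geq-K\Lambda$, we have
$\Lambda^m(t)\geq(M-1)e^{-Kt}$ for $t\geq1$. As $\cE$ is bounded, it follows
that $T_m(\eps)\geq\frac{\log m}{K(\beta+1)}-C$.
\end{proof}

\begin{rem}
Part (ii) is a windup effect: the multipliers overshoot by a power of $m$ and
then decay at a bounded exponential rate. It applies to the
Rock-Paper-Scissors example of \cite{source}, whose initial state is infeasible.
\end{rem}

\subsection{Impact analysis}
From now on the initial state is feasible. We begin with the properties that are
shared by all subsequential limits.

\begin{lem}
\label{lem:compact}
Let $x^0\in\cX$. The functions $V^m$ are Lipschitz, uniformly in $m$. Every
sequence $m\to\infty$ has a subsequence along which $z^m$ converges pointwise to
some $\bar z=(\bar x,\bar\lambda)$, with $x^m\to\bar x$ locally uniformly, and
\begin{enumerate}
\item[(a)] $\bar x(t)\in\cX$ for all $t\geq0$;
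\item[(b)] $\bar z(t)=z^0+\int_0^t(F,N)(\bar z(s))\,ds+(0,\nu(t))$, where each
$\nu_k$ is nondecreasing, and is constant near every $t$ with
$g_k(\bar x(t))<0$;
\item[(c)] $H(\bar z(t-))=H(\bar z(t+))$ for all $t>0$.
\end{enumerate}
\end{lem}
\begin{proof}
By (\ref{eq:apriori}), the trajectories stay in a fixed compact set. Hence the
terms of (\ref{eq:balance}) that do not contain $\mu_0$ are uniformly bounded.
The others total at most $\mu_0G_0\sum_l\phi_l(g_l)\leq CH(z^0)$. This proves
the first claim.

Let $\nu_k^m(t)=\int_0^t\mu_0\phi_k(g_k)\,ds$, evaluated along $z^m$. These
functions are nondecreasing, and $\sum_k\nu_k^m(t)\leq B(1+Kt)$ by
(\ref{eq:inflow}). The functions $z^m-(0,\nu^m)$ are uniformly Lipschitz. By the
theorems of Helly and Arzel\`a--Ascoli, along a subsequence $\nu^m$ converges
pointwise, while $z^m-(0,\nu^m)$ and $V^m$ converge locally uniformly. Let
$\bar V$ be the limit of $V^m$. Now (a) follows from (\ref{eq:apriori}), and the
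equation in (b) from dominated convergence. If $g_k(\bar x(t))<0$, then
$\nu_k^m$ is constant on a fixed neighborhood of $t$ for large $m$, which
completes (b).

Since $\Phi_k(s)\leq[s]_+\phi_k(s)$, for every $T$ we have
\[
\int_0^T\big|V^m-H(z^m)\big|\,dt=\int_0^T\mu_0G_0\,dt
\leq B(1+KT)\sup_{k,t}\,[g_k(x^m(t))]_+ ,
\]
which tends to zero by (\ref{eq:apriori}). Thus $H(\bar z)=\bar V$ almost
everywhere. The function $\bar V$ is continuous, and $\bar z$ has one-sided
limits by (b). This gives (c).
\end{proof}

Property (c) leads to a reflection law. We denote the $k$-th coordinate vector
of $\R^q$ by $e_k$.

\begin{lem}
\label{lem:reflection}
Let $z\in\cZ$ satisfy $x\in\Delta^\circ\cap\cX$ and $g_k(x)=0$, where $k\in\cC$.
Then the function $h(s)=H(x,\lambda+se_k)$, $s\geq-\lambda_k$, is strictly
convex, tends to infinity with $s$, and has $h'(s)=-v_k(x,\lambda+se_k)$.
Consequently, if $v_k(z)>0$, there is exactly one $s^*>0$ such that
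\begin{equation}
\label{eq:reflection}
H(x,\lambda+s^*e_k)=H(x,\lambda),
\end{equation}
and it satisfies $v_k(x,\lambda+s^*e_k)<0$.
\end{lem}
\begin{proof}
Since $g_k(x)=0$ is the largest dual payoff, $G_k(x)=0$, and Lemma
\ref{lem:balance} gives the formula for $h'$. Up to a constant, $h$ is the sum
of the nonnegative convex functions $x_iR_j(p_j-p_i)$ of $s$. By
(\ref{eq:slater}), the vector $\nabla g_k(x)$ has two different entries, say the
$i$-th and the $j$-th. Then $y=p_j-p_i$ is a nonconstant affine function of $s$.
The derivative of $x_iR_j(y)+x_jR_i(-y)$ with respect to $y$ is
$x_i\rho_j(y)-x_j\rho_i(-y)$, which is strictly increasing and vanishes at
$y=0$. This pair of terms is therefore strictly convex and coercive. The last
claim follows from $h'(0)<0$.
\end{proof}

We call $\dot z=(F,N)(z)$ the \emph{free flow}. It agrees with
(\ref{eq:system}) while $x\in\cX$. Along it, $\Lambda$ is nonincreasing,
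$\dot\lambda_k\geq-C\lambda_k$, and $\dot x_i\geq-Cx_i$. Hence it is defined for
all $t\geq0$ and preserves $\Delta^\circ\times\R^q_{\geq0}$. Let
\[
\Omega=\{z\in\cZ:\ x\in\Delta^\circ,\ g_k(x)<0\ \ \forall k\in\cC\},
\]
which has full measure in $\cX\times\R^q_{\geq0}$.

\begin{defn}
\label{def:billiard}
The billiard trajectory $z(t)$ from $z^0\in\Omega$ follows the free flow until
some constraint vanishes. If exactly one $g_k$, $k\in\cC$, vanishes and $v_k>0$,
an impact occurs: $\lambda_k$ increases by the number $s^*$ in
(\ref{eq:reflection}), and the free flow resumes. Otherwise the trajectory
stops. The $r$-th impact has time $t_r$, constraint $k_r$, and energy
\[
\kappa_r=h(0)-\min_{0\leq s\leq s^*}h(s)>0,
\]
where $h$ is the function of Lemma \ref{lem:reflection} at $z(t_r-)$. The
lifetime $T^*\in(0,\infty]$ is the first time at which the trajectory stops or
the impacts accumulate. The state $z^0$ is regular if $T^*=\infty$.
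\end{defn}

We take $z(t)$ to be right-continuous. By Lemma \ref{lem:reflection}, it
re-enters $\Omega$ after each impact. The function $H$ is conserved at impacts,
and it is nonincreasing between them by Lemma \ref{lem:balance}.

\begin{prop}
\label{prop:identify}
Let $z^0\in\Omega$. Every limit $\bar z$ in Lemma \ref{lem:compact} equals the
billiard trajectory on $[0,T^*)\setminus\{t_1,t_2,\dots\}$. Hence
$z^m(t)\to z(t)$ on this set, and $x^m\to x$ locally uniformly on $[0,T^*)$.
\end{prop}
\begin{proof}
By (b), $\bar z$ solves the free flow while all the constraints are strict. This
flow has a locally Lipschitz vector field, so $\bar z=z$ until a constraint
first vanishes. Suppose that this happens at an impact, and let $k=k_1$. Only
$g_k$ vanishes at $t_1$, so (b) gives $\bar z(t_1+)=z(t_1-)+(0,se_k)$ with
$s\geq0$. By (c) and Lemma \ref{lem:reflection}, $s\in\{0,s^*\}$.

The right derivative of $g_k(\bar x(t))$ at $t_1$ is $v_k(\bar z(t_1+))$. If
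$s=0$, it is positive, which contradicts (a). Thus $s=s^*$ and the derivative is
negative. All the constraints are then strict just after $t_1$, and $\bar z$
follows the free flow from $z(t_1+)$. Induction on the impacts proves the first
claim. The second follows because every sequence $m\to\infty$ has a subsequence
with this same limit.
\end{proof}

\subsection{Global analysis}
A billiard trajectory might hit a corner, graze a wall, or undergo infinitely
many impacts in finite time. To show that these events are exceptional, we use
the fact that the large term of (\ref{eq:system}) is divergence free. Open sets
and the Lebesgue measure $|\cdot|$ refer to the affine hull of $\cZ$, whose
dimension is $d=n-1+q$.

\begin{lem}
\label{lem:volume}
For every compact $Q\subset\Omega$ there is $C_Q\geq0$ such that, for all large
$m$, all $t\geq0$, and all open sets $O$,
\[
\big|\{z^0\in Q:\ z^m(t)\in O\}\big|\leq e^{C_Qt}|O| .
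\]
\end{lem}
\begin{proof}
By (\ref{eq:apriori}), the trajectories from $Q$ stay in a compact set that does
not depend on $m$. The vector field of (\ref{eq:system}) is $Y+mY'$, where
$Y'=(0,[\phi_k(g_k(x))]_{k\in\cC})$, and $Y$ is independent of $m$ and Lipschitz
near that set. Mollify both fields. The mollification of $Y'$ has zero
divergence, since it has only $\lambda$-components and depends only on $x$. That
of $Y$ has divergence bounded by a constant $C_Q$, which depends only on $d$ and
the Lipschitz constant of $Y$. For fixed $m$ and $t$, the mollified flows
converge to the original one uniformly on $[0,t]\times Q$, and by Liouville's
formula they satisfy the stated inequality. As $O$ is open, Fatou's lemma passes
the inequality to the limit.
\end{proof}

\begin{prop}
\label{prop:regular}
Let Assumption \ref{as:walls} hold. Then almost every $z^0\in\Omega$ is regular.
\end{prop}
\begin{proof}
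(The singular set is null.) By (\ref{eq:slater}), the wall
$W_k=\{x\in\Delta^\circ:g_k(x)=0\}\times\R^q$ is a $C^2$ hypersurface, on which
the gradient of $g_k$ along $\Delta$ is bounded away from zero. Let $\Sigma$ be
the set of $z\in\cZ$ with $x\in\Delta^\circ\cap\cX$ at which either two
constraints vanish, or $g_k=v_k=0$ for some $k\in\cC$. The first part is
$\cH^{d-1}$-null by Assumption \ref{as:walls}. For the second, Lemma
\ref{lem:reflection} shows that $v_k$ vanishes for at most one value of
$\lambda_k$ when the other coordinates are fixed. By Fubini's theorem on $W_k$,
we conclude that $\cH^{d-1}(\Sigma)=0$.

(A finite lifetime ends in $\Sigma$.) Fix a compact $Q\subset\Omega$ and $T>0$,
and let $z^0\in Q$ have $T^*\leq T$. By Proposition \ref{prop:identify},
(\ref{eq:apriori}), and $\dot x_i\geq-Cx_i$, the billiard trajectory stays in
\[
\cZ'=\{z\in\cZ:\ \Lambda\leq B',\ x_i\geq\alpha\ \ \forall i\in\cS\},
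\]
where $B'$ and $\alpha>0$ depend only on $Q$ and $T$. Off the impact times it
agrees with a limit $\bar z$ from Lemma \ref{lem:compact}, so $z(T^*-)$ exists.
We claim that this point belongs to the compact set $\Sigma'=\Sigma\cap\cZ'$. If
the trajectory stops, this follows from Definition \ref{def:billiard}, because
$v_k\geq0$ on arrival at $W_k$. If the impacts accumulate, some constraint $k$
is hit infinitely often. At these impacts $g_k=0$ and
$v_k(z(t_r-))>0>v_k(z(t_r+))$, and both states tend to $z(T^*-)$. Hence
$g_k=v_k=0$ at that point.

(Few trajectories approach $\Sigma'$.) For $0<\eta<\alpha/2$, let $\Sigma'_\eta$
be the closed $\eta$-neighborhood of $\Sigma'$, and consider the open sets
\[
O_\eps=\Big\{z:\ \dist(z,\Sigma')<\eta,\ \ -\eps<\max_{k\in\cC}g_k(x)<0\Big\}.
\]
Near $W_k$, the function $g_k$ can be taken as a coordinate, so the area of the
section $\Sigma'_\eta\cap\{g_k=s\}$ of the compact set $\Sigma'_\eta$ is upper
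semicontinuous at $s=0$. The coarea formula then gives
\begin{equation}
\label{eq:layer}
\limsup_{\eps\to0}\frac{|O_\eps|}{\eps}\leq
\omega(\eta):=C\sum_{k\in\cC}\cH^{d-1}(W_k\cap\Sigma'_\eta),
\end{equation}
with $C$ independent of $\eta$. Since $\Sigma'$ is compact and
$\cH^{d-1}$-null, $\omega(\eta)\to0$ as $\eta\to0$. With $m$ running over the
integers, define on $Q$ the Borel function
\[
w_\eps(z^0)=\frac1\eps\int_0^T\liminf_{m\to\infty}\mathbf 1_{O_\eps}(z^m(t))\,dt .
\]
Lemma \ref{lem:volume} and Fatou's lemma give
$\int_Qw_\eps\leq Te^{C_QT}|O_\eps|/\eps$.

Let $L>0$ bound all the $|v_k|$ on $\cZ'$, and suppose that $T^*\leq T$. The
function $\max_{k\in\cC}g_k(x(t))$ is $L$-Lipschitz, is negative off the impact
times, and tends to zero as $t\uparrow T^*$. Also, $z(T^*-)\in\Sigma'$. For
small $\eps$, it follows that $z(t)\in O_\eps$ at every non-impact time in
$(T^*-\eps/L,T^*)$. By Proposition \ref{prop:identify}, $w_\eps(z^0)\geq1/L$ for
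all small $\eps$. Applying Fatou's lemma along $\eps=1/j$ and using
(\ref{eq:layer}), we find that $\{z^0\in Q:T^*\leq T\}$ has outer measure at
most $LTe^{C_QT}\omega(\eta)$. Let $\eta\to0$, and take a countable union over
$Q$ and $T$.
\end{proof}

We can now state the main result. For a regular initial state and $k\in\cC$, let
$\kappa^{(k)}=\sup\{\kappa_r:k_r=k\}$, with $\kappa^{(k)}=0$ if the $k$-th
constraint is never hit.

\begin{thm}
\label{thm:main}
Let Assumptions \ref{as:game}, \ref{as:protocols}, and \ref{as:walls} hold. Then
almost every $z^0\in\cX\times\R^q_{\geq0}$ is regular. For every regular $z^0$,
with billiard trajectory $z=(x,\lambda)$, the following hold.
\begin{enumerate}
\item[(i)] As $m\to\infty$, $x^m\to x$ uniformly on bounded intervals, and
$\lambda^m(t)\to\lambda(t)$ at every time that is not an impact time.
\item[(ii)] The state $x(t)$ is feasible for all $t\geq0$, and strictly feasible
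except at the impact times, of which every bounded interval contains finitely
many. Moreover, $\dist(z(t),\cE)\to0$ as $t\to\infty$. If all points of $\cE$
have the same primal component, then $x^m\to x$ uniformly on $[0,\infty)$.
\item[(iii)] For every $k\in\cC$,
\begin{equation}
\label{eq:sharp}
\lim_{m\to\infty}\ m\,\sup_{t\geq0}\Phi_k\big(g_k(x^m(t))\big)=\kappa^{(k)} .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Regularity and (i) are Propositions \ref{prop:regular} and \ref{prop:identify}.
The first sentence of (ii) holds by construction. The rest of (ii) follows from
(i), because $T_m(\eps)$ is bounded in $m$ for every $\eps>0$.

For (iii), note that $\mu_0/m\to1$ uniformly in $t$, by (\ref{eq:apriori}). It
therefore suffices to find the limit of $\sup_t\mu_0\Phi_k(g_k)$. Fix
$\delta>0$. By Proposition \ref{prop:decay}, there is a non-impact time $T$ such
that $V^m\leq2\delta$ on $[T,\infty)$ for all $m$. Hence
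$\mu_0\Phi_k(g_k)\leq2\delta$ on that interval, and
$\kappa_r\leq H(z(t_r-))\leq2\delta$ whenever $t_r>T$.

Surround the finitely many impacts in $(0,T)$ by disjoint windows
$I_r=[t_r-\eps,t_r+\eps]\subset(0,T)$. For large $m$, the state $x^m$ is
strictly feasible on $[0,T]$ outside the interiors of the windows, and on $I_r$
only the constraint $l=k_r$ can be violated. Thus
\[
\mu_0\Phi_l(g_l)=V^m-H(z^m)\qquad\text{on }I_r .
\]
Let $h$ and $s^*$ belong to this impact, and put
$s^m(t)=\int_{t_r-\eps}^t\mu_0\phi_l(g_l)\,ds$. Below, $o(1)$ refers to
$m\to\infty$ with $\eps$ fixed, and the constants in $O(\eps)$ do not depend on
$m$. By (\ref{eq:system}), (i), and the uniform Lipschitz bound on $V^m$, we
have, uniformly on $I_r$,
\[
z^m(t)=z(t_r-)+(0,s^m(t)e_l)+O(\eps)+o(1),\qquad
V^m(t)=h(0)+O(\eps)+o(1).
\]
The function $s^m$ is continuous and nondecreasing, and starts at zero. By (i)
at time $t_r+\eps$, it ends at $s^*+O(\eps)+o(1)$. Since $H$ is locally
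Lipschitz,
\[
\max_{I_r}\mu_0\Phi_l(g_l)
=\max_{0\leq s\leq s^*}\big(h(0)-h(s)\big)+O(\eps)+o(1)
=\kappa_r+O(\eps)+o(1).
\]
Letting $m\to\infty$, then $\eps\to0$, and then $\delta\to0$ proves
(\ref{eq:sharp}).
\end{proof}

\begin{cor}
\label{cor:violation}
Let $z^0$ be regular. If $\phi_k$ is the Smith protocol, then
\[
\sup_{t\geq0}\,[g_k(x^m(t))]_+=\frac{\sqrt{2\kappa^{(k)}}+o(1)}{\sqrt m}.
\]
If $\Lambda^0<\min_{\cE}\Lambda$, then, whatever the protocols,
$\liminf_{m\to\infty}\sqrt m\,\sup_{k\in\cC,\,t\geq0}g_k(x^m(t))>0$.
\end{cor}
\begin{proof}
The first claim is (\ref{eq:sharp}) with $\Phi_k(s)=[s]_+^2/2$. For the second,
the billiard approaches $\cE$ and $\Lambda$ increases only at impacts, so some
$\kappa^{(k)}$ is positive. Since $\phi_k$ is locally Lipschitz,
$\Phi_k(s)\leq C[s]_+^2$ for bounded $s$, and (\ref{eq:sharp}) applies.
\end{proof}

\begin{rem}
The reflection law (\ref{eq:reflection}) involves only the primal protocols,
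because the dual part of $H$ does not change in the jump. Given the incoming
state, the dual protocols determine the depth of the violation, but not the
outcome of the impact. By (ii), a typical limit trajectory never slides along a
constraint, even if that constraint is active at the equilibrium.
\end{rem}

\begin{rem}
The null set in Theorem \ref{thm:main} is taken jointly in $(x^0,\lambda^0)$, so
the theorem does not assert regularity on a prescribed slice such as
$\lambda^0=0$. On such a slice, Theorem \ref{thm:settling}, Lemma
\ref{lem:compact}, and Proposition \ref{prop:identify} still apply, and
(i)--(iii) hold whenever the state is regular.
\end{rem}

\section{Illustrative examples}
\label{sec:examples}
We consider two linear programs, for which the impacts can be computed exactly.
In both, the primal players use the Smith protocol.

\subsection{Two routes with one capacity}
Let $n=2$, $f=(1,0)$, and $g_1(x)=x_1-u$ with $0<u<1$, and let the dual players
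also use the Smith protocol. For $x_1\leq u$, the free flow is
\[
\dot x_1=(1-x_1)[1-\lambda]_+-x_1[\lambda-1]_+,\qquad
\dot\lambda=-\lambda(u-x_1),
\]
and $\cE$ is the single point $(x_1,\lambda)=(u,1)$. On the wall,
$2H=(1-u)[1-\lambda]_+^2+u[\lambda-1]_+^2$. Thus (\ref{eq:reflection}) sends an
incoming multiplier $\lambda^-<1$ to
\[
\lambda^+=1+\sqrt{\frac{1-u}{u}}\,(1-\lambda^-).
\]
The ratio of the outgoing speed to the incoming speed is $\sqrt{u/(1-u)}$. For
$u>1/2$, the population therefore leaves the wall faster than it arrived,
although $H$ is conserved.

Every state in $\Omega$ is regular. Indeed, the only singular point is $(u,1)$.
It is a rest point of the free flow, so no flight reaches it. As the field is
Lipschitz on the bounded region visited, the angular velocity about this point
is bounded. Each flight between impacts sweeps an angle $\pi$, so the impacts
cannot accumulate.

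There are infinitely many impacts. On an endless flight, $\lambda$ would
decrease to $1$ by Theorem \ref{thm:main}(ii). Then $\dot x_1\leq0$ throughout
the flight, and $x_1<u$ could not tend to $u$.

Finally, let $\lambda^0=0$ and $0<x_1^0<u$. The first impact has $\lambda^-=0$
and $\kappa_1=(1-u)/2$. Since $\min h=0$ at every impact, $\kappa_r=H(z(t_r))$
is nonincreasing in $r$. Corollary \ref{cor:violation} gives
\[
\sup_{t\geq0}x_1^m(t)-u\ \sim\ \sqrt{\frac{1-u}{m}}\qquad\text{as }m\to\infty .
\]

\subsection{A corner at which the limit does not exist}
We now show that the exceptional set in Theorem \ref{thm:main} cannot be
removed. Let $n=3$, $f=(0,0,1)$, and
\[
g_1(x)=6x_3-2+(x_1-x_2),\qquad g_2(x)=6x_3-2-(x_1-x_2).
\]
Let $\phi_0$ be the Smith protocol, and put $\ell_j=(j!)^{-2}$ for $j\geq1$. Let
$\phi_1$ and $\phi_2$ be the Lipschitz functions that vanish on $(-\infty,0]$,
have slope one on $(1,\infty)$, and on $(\ell_{j+1},\ell_j)$ have slopes
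\[
(\phi_1',\phi_2')=(1,1/j)\ \text{ for odd }j,\qquad
(\phi_1',\phi_2')=(1/j,1)\ \text{ for even }j .
\]
All three assumptions hold. Start from $x^0=(2/5,2/5,1/5)$ and $\lambda^0=0$,
which is a point of $\Omega$. For every $m$, the trajectory has
$x_1=x_2=\frac25e^{-t}$ and $\lambda=0$ until time $t_*=\log(6/5)$, when it
reaches the corner $\hat x=(1/3,1/3,1/3)$. At $\hat x$, the Smith dynamics give
$F_i=p_i-\frac13\sum_jp_j$. The projections of $\nabla g_1$ and $\nabla g_2$
onto the tangent plane of $\Delta$ are $(-1,-3,4)$ and $(-3,-1,4)$. Hence
\[
v_1(\hat x,\lambda)=4-26\lambda_1-22\lambda_2,\qquad
v_2(\hat x,\lambda)=4-22\lambda_1-26\lambda_2 .
\]

Take $\eps_j=\ell_j/(j+1)$ and $m_j=\eps_j^{-2}$, and introduce the variables
$\tau=(t-t_*)/\eps_j$ and $\xi_k=g_k/\eps_j$. Note that $(g_1,g_2)$ are affine
coordinates on $\Delta$. The system (\ref{eq:system}) becomes
\[
\frac{d\xi_k}{d\tau}=v_k,\qquad
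\frac{d\lambda_k}{d\tau}=\eps_jN_k
+(1-\eps_j^2\Lambda)\,\frac{\phi_k(\eps_j\xi_k)}{\eps_j},
\]
with zero initial data. Since $\ell_{j+1}/\eps_j\to0$ and
$\ell_j/\eps_j\to\infty$, along odd $j$ the right-hand sides converge locally
uniformly to those of the Lipschitz system
\[
\frac{d\xi_k}{d\tau}=v_k(\hat x,\lambda),\qquad
\frac{d\lambda_1}{d\tau}=[\xi_1]_+,\qquad\frac{d\lambda_2}{d\tau}=0 .
\]
The solutions therefore converge on bounded intervals of $\tau$. In the limit,
$\lambda_1=\frac2{13}\big(1-\cos(\sqrt{26}\,\tau)\big)$ until
$\tau=\pi/\sqrt{26}$. Afterwards, $\lambda=(4/13,0)$ and
$(v_1,v_2)=(-4,-36/13)$, so both $\xi_k$ are negative at some fixed $\tau_0$.

For large odd $j$, the state at time $t_*+\eps_j\tau_0$ is thus strictly
feasible, and it tends to $(\hat x,(4/13,0))$. Both $v_k$ are negative near that
point, so the trajectory then follows the free flow for a time that is
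independent of $j$. Consequently, just after $t_*$, the curves $x^{m_j}$ with
odd $j$ converge to a curve that leaves $\hat x$ with
$(\dot g_1,\dot g_2)=(-4,-36/13)$. The same argument for even $j$ gives
$(\dot g_1,\dot g_2)=(-36/13,-4)$. Hence $\lim_{m\to\infty}x^m(t)$ does not
exist for any $t>t_*$ close enough to $t_*$.

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that a heavy dual population acts as an elastic wall. From almost
every feasible state, the primal-dual evolutionary dynamics converge to a
billiard that respects the constraints at all times and approaches the
constrained equilibria, and the energies of its impacts give the leading term of
the violation at finite mass. Overestimating the mass keeps the settling time
bounded from a feasible state, and costs a logarithmic delay from an infeasible
one. It remains to decide whether the limit exists from every feasible state
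when both populations use the Smith protocol, and to extend the reflection law
to other $\delta$-passive dynamics \cite{fox,park}.

\end{document}
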